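# TIGHT COMPLEXITY BOUNDS FOR FISTA WITH FULL BACKTRACKING ON WEAKLY SMOOTH AND SMOOTHED CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case error of the best of the first $k$ iterates of FISTA with full backtracking, when the gradient has a concave modulus of continuity $\omega$ and the dimension is unrestricted. This error is $R\,\omega(R/k^2)$, where $R$ bounds the initial distance to a solution. The upper bound holds for composite problems when every backtracking search starts from a large enough value. The lower bound holds for all sequences of prox parameters that pass the backtracking test, even those chosen with complete knowledge of the objective. For gradients with Hölder exponent $\gamma<1$ the rate is therefore $k^{-2\gamma}$, and no step size rule recovers the optimal rate. We also obtain matching bounds when the test is relaxed by a tolerance no larger than the optimal error. Finally, on Moreau envelopes with parameter $\nu$ of Lipschitz convex functions, the method can require $\Omega(\nu^{-1/2})$ iterations to reach a small fixed accuracy. The gradient method without momentum, subject to the same test, reaches it in a number of steps polynomial in $\log(1/\nu)$.

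**Key words.** Convex programming, accelerated gradient method, backtracking, lower complexity bound, Hölder continuous gradient, smoothing.

**1. Introduction.** Accelerated proximal gradient methods such as FISTA [2] are standard tools for the problem

$$\min\{F(x)\equiv f(x)+g(x): x\in\mathbb R^n\},\tag{1.1}$$

where $f$ and $g$ are convex and $f$ is smooth. Their prox parameters $\mu_i$ are usually found by backtracking. Following Nesterov [9], Scheinberg, Goldfarb and Bai [12] allowed these parameters to increase as well as decrease. Their method, FISTA-BKTR, satisfies

$$F(x^k)-F(x^*)\le \frac{2R^2}{\big(\sum_{i=1}^k\sqrt{\mu_i}\big)^2}\tag{1.2}$$

whenever $\|x^0-x^*\|\le R$. Its complexity thus depends on an average of local Lipschitz constants of $\nabla f$. They singled out smooth approximations of nonsmooth functions as a case where this average could be far below the global constant. They left open the analysis of the iterates that is needed to turn (1.2) into an a priori bound.

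We carry out this analysis for functions whose gradient has a concave modulus of continuity $\omega$. The choice $\omega(s)=Hs^\gamma$ gives the Hölder classes. The choice $\omega(s)=\min\{s/\nu,2M\}$ covers smoothings with parameter $\nu$ of $M$-Lipschitz functions.

We show that the worst-case error of the best iterate is of order $R\,\omega(R/k^2)$. Ordinary backtracking from a large initial value attains this order. For each $k$ there is a single function, in dimension $O(k)$, on which no sequence of prox parameters that passes the test does better. In particular, on a smoothed Lipschitz function the average local Lipschitz constant can be of the same order as the global one, however the trial values are chosen.

The optimal rate for first-order methods on a Hölder class is $k^{-(1+3\gamma)/2}$ [6, 8], while the rate found here is $k^{-2\gamma}$. Nesterov's universal fast gradient method [10], which builds on the inexact oracles of [4], attains the optimal rate by adding a tolerance to the test. We include this tolerance in the analysis and find the worst-case error for every value between zero and the optimal error. For $\gamma<1$ it follows that the tolerance cannot be reduced by more than a constant factor without losing the optimal rate.

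The loss comes from combining the exact test with momentum. For $g=0$ and Lipschitz $f$ we give a step size rule for the plain gradient method that obeys the same test. At any fixed accuracy its cost is polynomial in the logarithm of the Lipschitz constant of $\nabla f$. The constants in this result and in the lower bound are very large, and we have not tried to optimize them.

Several earlier results are related. A rate $O(k^{-\gamma})$ without a tolerance is proved in [11] for adaptive methods without acceleration. Bounds that depend on the path of the iterates are developed in [7]. The difficulty of comparing such bounds across methods is discussed in [5], where line search is shown to outperform acceleration with a fixed step in some settings. The failure of particular line searches on nonsmooth functions is studied in [1]. We know of no earlier tight rate for the exact test in an accelerated method on these classes. Nor do we know of a lower bound beyond [6, 8] that covers every way of choosing the prox parameters.

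Section 2 states the method and its basic estimates. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the gradient method without momentum.

**2. Preliminary results.** All norms are Euclidean. We work with the following class of problems.

ASSUMPTION 2.1. *The function $f$ is convex and has a Lipschitz continuous gradient, $g$ is closed, proper and convex, and $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. Moreover,*

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x\ne y,$$

*where $\omega:(0,\infty)\to(0,\infty)$ is concave and nondecreasing.*

The Lipschitz constant of $\nabla f$ may be arbitrarily large. In Section 3 its finiteness is used only to ensure that backtracking terminates. Since $\omega(s)/s$ is nonincreasing, for any $r>0$ and $L=\omega(r)/r$ we have

$$L\min\{s,r\}\le\omega(s)\le L\max\{s,r\}.\tag{2.1}$$

DEFINITION 2.2. *For $\mu>0$ let*

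$$Q_\mu(w,y):=f(y)+\langle\nabla f(y),w-y\rangle+\frac1{2\mu}\|w-y\|^2+g(w),\qquad p_\mu(y):=\arg\min_wQ_\mu(w,y).$$

Strong convexity of $Q_\mu(\cdot,y)$ and convexity of $f$ give, for $p=p_\mu(y)$ and every $w$,

$$Q_\mu(p,y)\le F(w)+\frac{\|w-y\|^2-\|w-p\|^2}{2\mu}.\tag{2.2}$$

We state the method with a tolerance parameter $\delta\ge0$.

ALGORITHM 2.3.

*FISTA-BKTR($\delta$)*

*0. Set $A_0=0$, $z^0=x^0$ and $0<\beta<1$.*

*1. For $i=1,2,\dots$ do*

(1) *Choose $\mu_i^0>0$ and set $\mu:=\mu_i^0$.*

(2) *Let $t\ge1$ solve $\mu t(t-1)=A_{i-1}$. Set $y:=x^{i-1}+(z^{i-1}-x^{i-1})/t$ and $p:=p_\mu(y)$. If the test*

$$F(p)\le Q_\mu(p,y)+\delta/t\tag{2.3}$$

*fails, set $\mu:=\beta\mu$ and repeat (2).*

(3) *Set $(\mu_i,t_i,y^i,x^i):=(\mu,t,y,p)$, and*

$$a_i:=\mu_it_i,\qquad A_i:=A_{i-1}+a_i,\qquad z^i:=x^{i-1}+t_i(x^i-x^{i-1}).$$

Here $A_i=\mu_it_i^2$ and $y^{i+1}=x^i+\frac{t_i-1}{t_{i+1}}(x^i-x^{i-1})$. Hence $\delta=0$ gives Algorithm 3.5 of [12]. When $g=0$, the Euclidean universal fast gradient method of [10] with target accuracy $2\delta$ is also a special case.

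Since the $\mu_i^0$ are arbitrary, every sequence $\{\mu_i\}$ that passes (2.3) can occur. We call such a sequence, with its iterates, a *run*. From $a_i=\sqrt{\mu_iA_i}$ we obtain

$$\tfrac12\sqrt{\mu_i}\le\sqrt{A_i}-\sqrt{A_{i-1}}\le\sqrt{\mu_i}.\tag{2.4}$$

The next lemma is the usual estimate of [2, 12] with an error term.

LEMMA 2.4. *Let $F(w)<\infty$, $V_0=\frac12\|x^0-w\|^2$ and $V_i=A_i(F(x^i)-F(w))+\frac12\|z^i-w\|^2$. If the iterates follow the formulas of Algorithm 2.3 and $F(x^i)\le Q_{\mu_i}(x^i,y^i)+e_i$, then $V_i\le V_{i-1}+A_ie_i$.*

*Proof.* The point $\bar w=x^{i-1}+(w-x^{i-1})/t_i$ satisfies $\bar w-y^i=(w-z^{i-1})/t_i$ and $\bar w-x^i=(w-z^i)/t_i$. Apply (2.2) at $\bar w$, multiply by $A_i=\mu_it_i^2$, and use $A_iF(\bar w)\le A_{i-1}F(x^{i-1})+a_iF(w)$. □

Write $v_i=F(x^i)-F(x^*)$. Since $A_i/t_i=a_i$, every run satisfies

$$A_i(v_i-\delta)+\tfrac12\|z^i-x^*\|^2\le\tfrac12R^2.\tag{2.5}$$

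Our bounds are expressed through the following quantities.

DEFINITION 2.5. *Let $k\ge1$ and*

$$0\le\delta\le Rk^{-1/2}\,\omega(Rk^{-3/2}).\tag{2.6}$$

*Let $r$ be the smallest number with $r\ge R/k^2$ and $kr\omega(r)\ge\delta$. Set*

$$L:=\frac{\omega(r)}r,\qquad \mathcal E:=\frac{LR^2}{k^2}.$$

For $\delta=0$ we have $\mathcal E=R\,\omega(R/k^2)$. In general, either $r=R/k^2$ or $\delta=kLr^2$. Condition (2.6) says that $r\le Rk^{-3/2}$, and therefore

$$\delta\le kLr^2\le\mathcal E.\tag{2.7}$$

**3. An upper bound for full backtracking.** Throughout this section Assumption 2.1 and (2.6) hold, and $\mu_i^0\ge1/L$ for all $i\le k$. The choice $\mu_i^0\ge R/\omega(R)$ is sufficient for every $k$.

We call iteration $i$ *long* if $\mu_i\ge\beta/(2L)$ and *short* otherwise. By (2.4), after $j$ long iterations we have

$$A_i\ge\frac{\beta j^2}{8L}.\tag{3.1}$$

A short iteration makes progress in a different way.

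LEMMA 3.1. *Let iteration $i$ be short.*

*(a) If $\delta=kLr^2$, then $a_i\ge2\beta k/L$.*

*(b) If $r=R/k^2$, and $x^{i-1}$ and $z^{i-1}$ lie within distance $R$ of $x^*$, then*

$$v_i\le(1-\lambda)v_{i-1}+5\lambda\mathcal E/\beta$$

*for some $\lambda\in[\sqrt\beta,1]$. For $i=1$ we have $v_1\le5\mathcal E/\beta$.*

*Proof.* The value $\mu'=\mu_i/\beta<1/(2L)$ was tried and rejected. Let $t',y',p'$ belong to this trial, and let $d=\|p'-y'\|$. Then

$$\delta/t'<F(p')-Q_{\mu'}(p',y')\le d\,\omega(d)-\frac{d^2}{2\mu'}.\tag{3.2}$$

In particular $\omega(d)>Ld$. By (2.1), this gives $d<r$ and $\omega(d)\le Lr$. Hence $d<2\mu'Lr$.

Put $\lambda=t'/t_i$. If $i=1$, then $t'=t_i=1$ and $\lambda=1$. Otherwise $t'(t'-1)=\beta t_i(t_i-1)$, which implies $\sqrt\beta\le\lambda\le1$.

(a) The right side of (3.2) is at most $\mu'L^2r^2/2$. Thus $\mu't'>2k/L$, and $a_i\ge\beta\mu't'$ gives the claim.

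(b) Here $\mathcal E=LrR$ and $\|y'-x^*\|\le R$. By (3.2) and (2.2),

$$F(p')-F(x^*)\le Lrd+Rd/\mu'\le3\mathcal E.$$

Let $w=(1-\lambda)x^{i-1}+\lambda p'$. Since $y^i=(1-\lambda)x^{i-1}+\lambda y'$, we have $\|w-y^i\|=\lambda d$. The accepted test and (2.2) give

$$v_i\le F(w)-F(x^*)+\frac{\lambda^2d^2}{2\beta\mu'}+\delta\le(1-\lambda)v_{i-1}+3\lambda\mathcal E+\frac{\lambda\mathcal E}\beta+\mathcal E,$$

where the term with $v_{i-1}$ is absent for $i=1$. The claim follows because $\lambda\ge\beta$. □

THEOREM 3.2. *Suppose that Assumption 2.1 and (2.6) hold, and that $\mu_i^0\ge1/L$ for $i\le k$. Then Algorithm 2.3 satisfies*

$$\min_{1\le i\le k}F(x^i)-F(x^*)\le\frac{125}{\beta^2}\,\mathcal E.$$

*Proof.* Suppose first that $\delta=kLr^2$. At least $k/2$ iterations are long, or at least $k/2$ are short. By (3.1) or Lemma 3.1(a), $A_k\ge\beta k^2/(32L)$. Now (2.5) and (2.7) give $v_k\le17\mathcal E/\beta$.

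Next let $r=R/k^2$, and suppose that $v_i>125\mathcal E/\beta^2$ for $1\le i\le k$. By (2.5), all $z^i$ lie within distance $R$ of $x^*$. So do the $x^i$, which are convex combinations of them. By Lemma 3.1(b), the first iteration is long, and every short iteration satisfies

$$v_i\le(1-\lambda/2)v_{i-1}\le e^{-\sqrt\beta/2}\,v_{i-1}.$$

Put $J=k\sqrt\beta/5$. If $i$ is the $j$-th long iteration, then (2.5), (2.7) and (3.1) give

$$v_i\le\frac{5k^2\mathcal E}{\beta j^2}=\frac{125\mathcal E}{\beta^2}\Big(\frac Jj\Big)^2.$$

Hence $j<J$, and this iteration is followed by at most $4\beta^{-1/2}\ln(J/j)$ consecutive short ones. Since $\sum_{j<J}\ln(J/j)\le\int_0^J\ln(J/s)\,ds=J$, we obtain $k<J+4J/\sqrt\beta\le k$, a contradiction. □

**4. A lower bound for all choices of the prox parameters.** In Algorithm 2.3, a larger trial value of $\mu$ moves the point $y$ farther ahead of $x^{i-1}$. We construct a function that exploits this.

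The iterates travel along one coordinate $u$. At every location that they have not yet visited, the gradient has a large component in a new direction, along which $f$ can decrease only slightly. A large step from such a location fails the test. The method could remove that component by a small step and then take a large one, but its momentum carries the second trial point to another new location. A second term in the function, of the classical type used in [6, 8], accounts for the tolerance.

We take $g=0$ and $x^0=0$. Then $z^i=z^{i-1}-a_i\nabla f(y^i)$, and the test reads

$$f(y^i)-f(x^i)\ge\frac{\mu_i}2\|\nabla f(y^i)\|^2-\frac\delta{t_i}.\tag{4.1}$$

We use standard facts about the Moreau envelope $f(x)=\min_p\{G(p)+\frac12\|p-x\|^2\}$ of a maximum $G$ of finitely many affine pieces:

- $f$ is convex, $\nabla f$ is 1-Lipschitz, and $f$ has the same minimum and minimizers as $G$;
- $l-\frac12\|\nabla l\|^2\le f\le G$ for every piece $l$;
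- $\nabla f(x)$ is a convex combination of the gradients of the pieces that are active at $p=x-\nabla f(x)$.

Fix the absolute constants

$$D=25\cdot402^4+2,\qquad N=2(1+2D)^{3/2},\qquad K=\sqrt{24N}.$$

Let $k\ge1$ and $K\le\Delta\le K\sqrt k$. For a large absolute constant $\Lambda$, set

$$B=\Lambda k^2,\qquad \ell=\Delta\sqrt B,\qquad \sigma=\Delta/K,\qquad J=\lfloor 2DB/\ell\rfloor.$$

The ratios $k\Delta^2/B\le K^2/\Lambda$ and $\ell/B\le K/\sqrt\Lambda$ can be made as small as we need by increasing $\Lambda$. Until the end of Lemma 4.3, $c$ and $C$ denote positive constants that do not depend on $k$, $\Delta$ or $\Lambda$.

Let $\phi(u)=B^2/(B+u)$ for $u\ge0$, and let $T_j$ be its tangent line at $j\ell$. For $u\in\mathbb R$, $\xi\in\mathbb R^{J+1}$ and $\zeta\in\mathbb R^{k+1}$ define

$$G_1(u,\xi)=\max_{0\le j\le J}\max\{0,\ T_j(u),\ T_j(u)+2\Delta^2-\Delta\xi_j\},$$

$$G_2(\zeta)=\max_{1\le j\le k+1}\max\{0,\ 2\sigma^2(2k+2-j)-\sigma\zeta_j\}.$$

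Let $f_1$ and $f_2$ be their Moreau envelopes, and put

$$f(u,\xi,\zeta)=f_1(u,\xi)+f_2(\zeta).\tag{4.2}$$

The minimum of $f$ is zero. It is attained at

$$u=(4D+1)B,\qquad \xi_j=2\Delta,\qquad \zeta_j=6k\sigma.\tag{4.3}$$

All partial derivatives of $f$ are nonpositive. Also $|\partial_uf|\le1$ and $\|\nabla f\|^2\le1+\Delta^2+\sigma^2\le2\Delta^2$. Consequently,

$$\|\nabla f(x)-\nabla f(y)\|\le\min\{\|x-y\|,2\Delta\}.\tag{4.4}$$

LEMMA 4.1. *If $\Lambda$ is large enough, the following hold on $\Omega=\{(u,\xi):0\le u\le DB,\ \xi\ge0\}$.*

*(a) $\phi(u)-\Delta^2\le\max_jT_j(u)-\frac12\le f_1(u,\xi)\le\phi(u)+2\Delta^2$.*

*(b) $|\partial_uf_1-\phi'(u)|\le2N\ell/B$, and $\partial f_1/\partial\xi_j=0$ unless $|u-j\ell|\le N\ell$.*

*(c) If $\xi_j=0$ for all $j$ with $|u-j\ell|\le N\ell$, then $\|\nabla f_1(u,\xi)\|^2\ge\Delta^2/(3N)$.*

*Proof.* Since $\phi''(s)=\frac2B(1+s/B)^{-3}$, for $s\in[0,2DB]$ we have

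$$\frac{(s-j\ell)^2}{B(1+2D)^3}\le\phi(s)-T_j(s)\le\frac{(s-j\ell)^2}B.\tag{4.5}$$

Hence $\max_jT_j(s)\ge\phi(s)-\Delta^2/4>0$ on $[0,J\ell]$, an interval that contains $[0,DB+1]$. This and the facts about envelopes give (a).

Let $p=(u,\xi)-\nabla f_1(u,\xi)$. Its first coordinate $s$ lies in $[u,u+1]$, and its other coordinates lie in $[\xi_j,\xi_j+\Delta]$. The zero piece is not active at $p$. If a piece with index $j$ is active, then $T_j(s)+2\Delta^2\ge\phi(s)-\Delta^2/4$. By (4.5), $|s-j\ell|\le\frac34N\ell$, so $|u-j\ell|\le N\ell$. Together with $\phi''\le2/B$, this proves (b).

Under the hypothesis of (c), for each such $j$ the piece containing $\xi_j$ exceeds $T_j$ at $p$ by at least $\Delta^2$. Thus only pieces containing some $\xi_j$ are active. It follows that $-\nabla_\xi f_1/\Delta$ is a probability vector with at most $2N+1\le3N$ nonzero entries. □

LEMMA 4.2. *Let $\zeta\ge0$, and suppose that $\zeta_j=0$ for all $j\ge i$, where $i\le k+1$. Then $-\nabla f_2(\zeta)/\sigma$ is a probability vector supported on $\{1,\dots,i\}$, and*

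$$2k\sigma^2\le f_2(\zeta)\le f_2(0)\le6k\sigma^2.$$

*Proof.* The point $p=\zeta-\nabla f_2(\zeta)$ has $0\le p_j\le\sigma$ for $j\ge i$. At $p$, piece $i$ therefore exceeds all later pieces and the zero piece. This proves the first claim. The lower bound on $f_2$ comes from piece $k+1$. The upper bounds follow from monotonicity and $f_2\le G_2$. □

The next lemma contains the main argument.

LEMMA 4.3. *There is an absolute constant $\Lambda$ such that every run on (4.2) with $\delta\le4k\Delta^2$ satisfies $A_k\le DB$, and $f(x^i)\ge k^2$ for all $i\le k$.*

*Proof.* Subscripts $u$ and $\zeta$ denote blocks of a vector. The gradients are nonpositive, so induction gives the coordinatewise inequalities

$$0\le x^{i-1}\le y^i\le x^i\le z^i,\qquad y^i\le z^{i-1},\qquad z^i_u\le A_i.\tag{4.6}$$

In particular, a coordinate of $y^i$ is zero unless it was nonzero in an earlier gradient. Suppose, for a contradiction, that $A_k>(D-1)B$.

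*Step 1: the method acquires momentum.* Let $s_i=-\partial_uf(y^i)$. If $A_{i-1}\le\theta B$ with $\theta\le D$, then (4.6) and Lemma 4.1(b) give $s_i\ge\frac12(1+\theta)^{-2}$. By (4.1),

$$\tfrac12\mu_is_i^2\le f(0)+\delta\le2B.$$

With (2.4), this yields $A_i\le25(1+\theta)^4B$.

Let $i_1,i_2,i_3$ be the first indices at which $A_i$ exceeds $B$, $401B$ and $(D-1)B$, respectively. We have just shown that $A_{i_1}\le400B$ and $A_{i_2}\le(D-2)B$. Hence $i_1<i_2<i_3\le k$.

The update formulas imply

$$A_i(z^i-x^i)=A_{i-1}(z^{i-1}-x^{i-1})-A_{i-1}a_i\nabla f(y^i).$$

Thus $A_i(z^i_u-x^i_u)=\sum_{j\le i}A_{j-1}a_js_j$. All terms are nonnegative, and those with $i_1<j\le i_2$ add up to at least $cB^2$. Therefore

$$z^i_u-x^i_u\ge cB\qquad(i_2\le i<i_3).\tag{4.7}$$

*Step 2: the subsequent prox parameters are bounded.* We claim that

$$\sqrt{\mu_i}\le C\Delta\qquad(i_2<i\le i_3).\tag{4.8}$$

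Suppose first that $y^i_u-x^{i-1}_u\le2N\ell$. By (4.7), $1/t_i\le C\ell/B\le\frac12$. Then $A_i=A_{i-1}/(1-1/t_i)\le2DB$, and $\sqrt{\mu_i}=\sqrt{A_i}/t_i\le C\Delta$.

Now suppose that $y^i_u-x^{i-1}_u>2N\ell$. By (4.6) and Lemma 4.1(b), the earlier gradients involve only those $\xi_j$ with $j\ell\le x^{i-1}_u+N\ell<y^i_u-N\ell$. Hence Lemma 4.1(c) applies at $y^i$.

The slopes of the $T_j$ lie in $[-1,0]$, and $x^i_u-y^i_u\le\mu_i$. By Lemma 4.1(a),

$$f_1(x^i)\ge\max_jT_j(y^i_u)-\mu_i-\tfrac12\ge f_1(y^i)-3\Delta^2-\mu_i.$$

By convexity, $f_2(x^i)\ge f_2(y^i)-\mu_i\sigma^2$. Since $A_i\ge B\ge k^2$, we also have $\delta/t_i=\delta\sqrt{\mu_i/A_i}\le4\Delta^2\sqrt{\mu_i}$. Substitution in (4.1) gives

$$\frac{\mu_i\Delta^2}{6N}\le3\Delta^2+\mu_i(1+\sigma^2)+4\Delta^2\sqrt{\mu_i}.$$

As $1+\sigma^2\le2\sigma^2=\Delta^2/(12N)$, we obtain $\mu_i\le C$. This proves (4.8).

All sums below range over $i_2<i\le i_3$. By (2.4) and (4.8),

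$$A_{i_3}\le DB,\qquad \sum\mu_i\le C\Delta\sum\sqrt{\mu_i}\le C\ell.\tag{4.9}$$

*Step 3: the gradient steps gain little from $f_1$.* By Lemma 4.1, the function

$$\psi(u,\xi)=f_1(u,\xi)-\phi(u)-2N\ell u/B$$

is nonincreasing in every coordinate on $\Omega$. Its oscillation there is at most $3\Delta^2+2ND\ell\le C\ell$. By (4.6) and (4.9), the $(u,\xi)$ blocks of $y^1,x^1,\dots,y^{i_3},x^{i_3}$ form a nondecreasing sequence in $\Omega$. Since $|\phi'|\le1$, it follows that

$$\sum\big(f_1(y^i)-f_1(x^i)\big)\le\sum\big(\psi(y^i)-\psi(x^i)\big)+\sum\mu_i\le C\ell.\tag{4.10}$$

*Step 4: the contradiction.* The $\zeta$ blocks follow the formulas of Algorithm 2.3 for $f_2$. By (4.1), they satisfy the hypothesis of Lemma 2.4 with

$$e_i=f_1(y^i)-f_1(x^i)+\delta/t_i.$$

Each difference $f_1(y^i)-f_1(x^i)$ is nonnegative, so (4.9) and (4.10) give $\sum A_ie_i\le DB(C\ell+\delta)$. Lemma 2.4 with $w=0$, together with $0\le f_2(x^i)\le f_2(0)\le6k\sigma^2$, now yields

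$$\|z^{i_3}_\zeta\|^2-\|z^{i_2}_\zeta\|^2\le CB\big(k\Delta^2+\Delta\sqrt B\big).\tag{4.11}$$

By Lemma 4.2 and induction, $-\nabla f_2(y^i)/\sigma$ is a probability vector supported on $\{1,\dots,i\}$. Hence $z^{i_3}_\zeta-z^{i_2}_\zeta$ is nonnegative and has at most $k$ nonzero entries. Their sum is $\sigma(A_{i_3}-A_{i_2})\ge\sigma B$. Since $z^{i_2}_\zeta\ge0$, the left side of (4.11) is at least $\sigma^2B^2/k$.

Dividing by $kB\Delta^2$, we obtain $\Lambda\le C(1+\sqrt\Lambda)$, which is false for large $\Lambda$. Thus $A_k\le(D-1)B$. Finally, (4.6) and Lemma 4.1(a) give $f(x^i)\ge\phi(DB)-\Delta^2\ge k^2$ for $i\le k$. □

We now fix $\Lambda$. The dimension of (4.2) is then $O(k)$, and the minimizer (4.3) has norm at most $C_1k^2$ for an absolute constant $C_1\ge2K$.

THEOREM 4.4. *There is an absolute constant $c>0$ with the following property. For every $\omega$, $R$, $k$ and every $\delta$ satisfying (2.6), there is a problem in dimension $O(k)$, with $g=0$ and satisfying Assumption 2.1, on which every run of Algorithm 2.3 has*

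$$\min_{1\le i\le k}F(x^i)-F(x^*)\ge c\,\mathcal E.$$

*Proof.* For $h>0$, runs on $\tilde f(x)=Lh^2f(x/h)$ with parameters $\mu_i$ and $\delta$ correspond to runs on $f$ with parameters $L\mu_i$ and $\delta/(Lh^2)$. Take $h=R/(C_1k^2)$ and $\Delta=r/(2h)$. Since $r\ge R/k^2$, we have $\Delta\ge K$.

Suppose that $\Delta\le K\sqrt k$. Then $\tilde f$ has a minimizer of norm at most $R$. By (4.4) and (2.1), its gradient has modulus of continuity $L\min\{s,r\}\le\omega(s)$. By (2.7), $\delta/(Lh^2)\le4k\Delta^2$. Lemma 4.3 gives $\tilde f(x^i)\ge Lh^2k^2=\mathcal E/C_1^2$.

Otherwise $r>2K\rho/C_1$, where $\rho=Rk^{-3/2}$, and the classical example suffices. Let $L'=\omega(\rho)/\rho$. Since $r\le\rho$, we have $L'\ge2KL/C_1$. Consider $L'h^2f_2(x/h)$ with $\sigma=1$ and $h=\rho/9$. It has a minimizer of norm $6k\sqrt{k+1}\,h\le R$, and its gradient has modulus of continuity $L'\min\{s,2h\}\le\omega(s)$. By Lemma 4.2, the first $k$ iterates have error at least $2kL'h^2=2L'R^2/(81k^2)$. □

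**4.1. Hölder classes and smoothed problems.** Theorems 3.2 and 4.4 match up to a factor that depends only on $\beta$. Substituting $\omega(s)=Hs^\gamma$ in Definition 2.5 gives the following.

COROLLARY 4.5. *Let $\omega(s)=Hs^\gamma$ with $0\le\gamma<1$, let $\epsilon_k=HR^{1+\gamma}k^{-(1+3\gamma)/2}$, and let $0\le\delta\le\epsilon_k$. Then Theorems 3.2 and 4.4 hold with*

$$\mathcal E=\min\Big\{\frac{HR^{1+\gamma}}{k^{2\gamma}},\ \ \epsilon_k\Big(\frac{\epsilon_k}\delta\Big)^{\frac{1-\gamma}{1+\gamma}}\Big\},$$

*where the second term is infinite for $\delta=0$.*

The second term has the form of the bound in [10], which is therefore sharp until it meets the first. The optimal order $\epsilon_k$ is attained only when $\delta$ is of order $\epsilon_k$.

For smoothed problems we obtain a direct statement about the average in (1.2).

COROLLARY 4.6. *Let $0<\nu\le R/M$ and $k=\lceil\sqrt{R/(M\nu)}\,\rceil$. There is an $M$-Lipschitz polyhedral convex function in dimension $O(k)$, with a minimizer within distance $R$ of $x^0$, whose Moreau envelope $f$ with parameter $\nu$ has the following property. Every run on $f$ with $g=0$ and $\delta=0$ satisfies*

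$$\min_{i\le k}f(x^i)-f(x^*)\ge cMR,\qquad \frac1k\sum_{i=1}^k\sqrt{\mu_i}\le C\sqrt\nu,$$

*where $c,C>0$ are absolute constants.*

*Proof.* Rescale (4.2) as in the proof of Theorem 4.4, with $\Delta=K$, $L=1/\nu$ and $h=R/(C_1k^2)$. The rescaled $G_1+G_2$ has Lipschitz constant at most $2Kh/\nu\le M$. By Lemma 4.3, the error is at least $R^2/(C_1^2\nu k^2)\ge MR/(4C_1^2)$. The same lemma and (2.4) give $\sum_{i\le k}\sqrt{\mu_i}\le2\sqrt{\nu DB}$. □

**5. Backtracking without momentum.** The subgradient method reaches the accuracy $cMR$ in a number of steps independent of $\nu$, but it ignores the test. We now show that a method which respects the test can come within a polylogarithmic factor of this. In particular, Corollary 4.6 does not extend to arbitrary momentum rules.

Let $g=0$, let $\|\nabla f\|\le M$, and let $\nabla f$ be $(1/\nu)$-Lipschitz. After rescaling, $M=R=1$ and $\nabla f$ is $\kappa$-Lipschitz, where $\kappa=R/(M\nu)$. A step of size $\mu$ from $x$ is *accepted* if

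$$f(x-\mu\nabla f(x))\le f(x)-\frac\mu2\|\nabla f(x)\|^2.\tag{5.1}$$

This is (2.3) with $\delta=0$ and $y=x$. By convexity, any step shorter than an accepted step is also accepted.

Let $Z(q)=\{x:\|\nabla f(x)\|^2\le q\}$. A rejected step shows that a point with a smaller gradient is nearby.

LEMMA 5.1. *If $x\in Z(q)$ with $0<q\le1$, and the step $\mu$ from $x$ is rejected, then*

$$\operatorname{dist}\big(x,Z(q-q^2/16)\big)\le16\mu/q.$$

*Proof.* Let $b=\nabla f(x)$, $x'=x-\mu b$ and $b'=\nabla f(x')$. Convexity and the failure of (5.1) give $\langle b',b\rangle\le q/2$.

Let $\lambda=16\mu/q$, and let $p$ minimize $f(\cdot)+\|\cdot-x\|^2/(2\lambda)$. Then $x-p=\lambda h$ with $h=\nabla f(p)$, so $\|x-p\|\le\lambda$. Monotonicity of $\nabla f$ between $x$ and $p$ gives $\langle b-h,h\rangle\ge0$, and hence $\|b-h\|^2\le q-\|h\|^2$. Monotonicity between $x'$ and $p$ gives $\langle b'-h,\lambda h-\mu b\rangle\ge0$. Therefore

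$$\|h\|^2\le\langle b',h\rangle+\frac{2\mu}\lambda\le\frac{5q}8+\sqrt{q-\|h\|^2}.$$

If $\|h\|^2>q-q^2/16$, the left side exceeds $15q/16$ and the right side is below $7q/8$. Thus $p\in Z(q-q^2/16)$. □

Small gradient steps bring the iterate closer to such points. The proof uses a classical estimate for gradient flows; see [3].

LEMMA 5.2. *Let $\operatorname{dist}(x,Z(q))\le d$. Suppose that $x'$ is reached from $x$ by gradient steps whose sizes are at most $\mu$ and add up to $T>0$. Then*

$$\operatorname{dist}\big(x',Z(q+d^2/T^2)\big)\le\sqrt{2\mu T}.$$

*Proof.* Choose $p\in Z(q)$ with $\|x-p\|\le d$. Let $\dot X=-\nabla f(X)$ with $X(0)=x$. The flow is nonexpansive, so $\|\nabla f(X(t))\|$ is nonincreasing. Differentiation and convexity then show that

$$t^2\|\nabla f(X(t))\|^2+2t\big(f(X(t))-f(p)\big)+\|X(t)-p\|^2$$

is nonincreasing. The sum of its last two terms is at least $-t^2\|\nabla f(p)\|^2$. Hence $X(T)\in Z(q+d^2/T^2)$.

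Let $Y(t)$ interpolate the gradient steps linearly. During a step that starts at $y$, monotonicity gives

$$\frac d{dt}\tfrac12\|Y-X\|^2=-\langle\nabla f(y)-\nabla f(X),Y-X\rangle\le2\|Y-y\|.$$

Integrating, $\|x'-X(T)\|^2$ is at most twice the sum of the squared step sizes, which is at most $2\mu T$. □

THEOREM 5.3. *Let $f$ be convex with $\|\nabla f\|\le M$, a $(1/\nu)$-Lipschitz gradient, and a minimizer $x^*$ within distance $R$ of $x^0$. Let $\kappa=R/(M\nu)\ge1$, $0<\eta<1$ and $S=\lceil\log_2(2^{10}\kappa/\eta^7)\rceil$. There is a deterministic step size rule for the gradient method, using $M,R,\nu$ and $\eta$, that takes only steps satisfying (5.1) and reaches $f(x)-f(x^*)\le\eta MR$ after at most*

$$(23S/\eta^2)^{64/\eta^2}$$

*trial steps, counting the rejected ones.*

*Proof.* Let $q_0=1$ and $q_{j+1}=q_j-q_j^2/32$. Then $1/q_{j+1}\ge1/q_j+1/32$, so the first index $m$ with $q_m\le\eta^2$ satisfies $m\le32/\eta^2$.

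For $j\le m$ and $0<\tau\le1/(2\eta)$ we construct a procedure $P_j(\tau)$. From any point, it takes accepted steps of total size at most $\tau$. It ends either with total size exactly $\tau$ or at a point of $Z(q_j)$. Let $N_j$ bound its number of trials. The procedure $P_0$ does nothing, and $N_0=0$.

Given $P_j$ with $j<m$, write $q=q_j$. An *attempt of size $\mu$* runs $P_j(\mu)$ and, if the total size is less than $\mu$, tries one more step that would make it equal to $\mu$. The attempt *fails* if this step is rejected. By Lemma 5.1, a failed attempt ends within distance $16\mu/q$ of $Z(q-q^2/16)$.

The procedure $P_{j+1}(\tau)$ begins with an attempt of size $\tau$ and stops if it succeeds. Otherwise put

$$b=8\sqrt S/q,\qquad n=\lceil8b^2\rceil,\qquad d_s=2^{-s}\cdot16\tau/q.$$

In stage $s=0,\dots,S-1$, the procedure makes $n$ attempts of size $bd_s/n\le\tau$, ending the stage at the first failure. If an accepted step would bring its total size to $\tau$ or beyond, that step is shortened to make the total equal to $\tau$, and the procedure stops.

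Suppose that it does not stop in this way. We claim that after $s$ stages the iterate $x$ satisfies

$$\operatorname{dist}\big(x,Z(q-q^2/16+s/b^2)\big)\le d_s.\tag{5.2}$$

For $s=0$ this follows from the initial failure. Assume (5.2) for some $s<S$. If an attempt in stage $s$ fails, the distance to $Z(q-q^2/16)$ is at most $16bd_s/(nq)\le d_{s+1}$. If all attempts succeed, Lemma 5.2 applies with $T=bd_s$. The level rises by $1/b^2$, and the distance becomes at most $bd_s\sqrt{2/n}\le d_{s+1}$. This proves (5.2).

We have $S/b^2=q^2/64$, and the choice of $S$ gives $2\kappa d_S\le q^2/64$. Since $\|\nabla f\|^2$ is $2\kappa$-Lipschitz, (5.2) with $s=S$ shows that the final point lies in $Z(q_{j+1})$. Moreover,

$$N_{j+1}+1\le(2+Sn)(N_j+1)\le(23S/\eta^2)^2(N_j+1).$$

Now run $P_m(1/(2\eta))$ from $x^0$. By (2.2), every accepted step from $x$ to $x'$ satisfies

$$2\mu\big(f(x')-f(x^*)\big)\le\|x-x^*\|^2-\|x'-x^*\|^2.$$

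If the total size reaches $1/(2\eta)$, summation and the monotonicity of the function values bound the final error by $\eta$. Otherwise the final point has gradient norm at most $\eta$ and lies within distance $1$ of $x^*$, so convexity gives the same bound. □

Fix $\eta$ below the constant $c$ of Corollary 4.6. FISTA-BKTR then needs more than $\sqrt\kappa$ iterations on some problem, whatever its prox parameters. Under the same test, the gradient method needs only $(\log2\kappa)^{O(1)}$ steps on every problem in the class. The exponent is far too large for this rule to be practical.

**6. Conclusion.** We have determined the worst-case error of the best iterate of FISTA with full backtracking, up to a factor depending only on $\beta$. The result covers every concave modulus of continuity of the gradient and every tolerance satisfying (2.6). Ordinary backtracking from a large value is already the best possible rule in this sense. With the exact test it falls short of the optimal rate on every Hölder class with $\gamma<1$, and on smoothed Lipschitz problems it gives no worst-case gain over the global Lipschitz constant.

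These results do not rule out gains on particular problems, such as those reported in [12]. Our lower bound uses dimension proportional to $k$, and the corresponding question in fixed dimension remains open. We also do not know whether the exponential dependence on $\eta^{-2}$ in Theorem 5.3 is necessary.
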